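# Learning Latent Dynamics from Fewer Samples than Sensors: Square-Root Rates and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a linear time-invariant system with $r$ latent states and $m$ inputs from $n\gg r,m$ noisy outputs. Zhang, Talebi and Li (2024) learn its matrices $(A,B,C)$ at rate $\sqrt{n/T}$ after a burn-in of order $n^2r^3$, and prove that the triple requires order $n$ samples. We show that the latent dynamics $(A,B)$ require far fewer. With $d=r+m+\log(1/\delta)$, their minimax sample complexity is $\Theta(d/\epsilon^2+\sqrt{nd}/\epsilon)$, whereas that of the triple is $\Theta((n+d)/\epsilon^2)$. One spectral algorithm attains both from a single trajectory, with no logarithmic loss. The observation noise may have an arbitrary unknown covariance $\Sigma_\eta$. In that case $n$ is replaced by $\operatorname{tr}\Sigma_\eta^2$ for the pair and by $\operatorname{tr}\Sigma_\eta$ for the triple, and both bounds are tight for every positive definite $\Sigma_\eta$ of unit norm. Up to a logarithm, the square-root rate also holds for unstable systems.

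## 1. Introduction

Neural recordings and economic panels often have many more channels than time steps. A common model explains such data by a few latent variables:

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+\eta_t, \tag{1}$$

where $x_t\in\mathbb R^r$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^n$. The pair $(A,B)$ describes the modes of the process and their response to inputs. The observer $C$ describes the recording device.

Zhang, Talebi and Li (2024), henceforth ZTL, estimate the column space of $C$ from one trajectory, project a second trajectory onto it, and identify the projected system. For stable $A$ and isotropic observation noise, their main theorem (Theorem 3.4) gives error $\tilde O(\sqrt{n/T_1}+\sqrt{\operatorname{poly}(r,m)/T_2})$, provided $T_1\gtrsim n^2r^3$. They also prove that estimating $CB$ takes $\Omega(n/\epsilon^2)$ samples.

The hard instances in that lower bound all have the same $(A,B)$. This leaves a question open:

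*Can the latent dynamics be learned from a trajectory that is too short to learn the observer?*

**Contributions.** We show that they can, and we determine the required length. The table compares guarantees for $\Sigma_\eta=I$. It omits conditioning constants, and also logarithms in the first row.

| | Required length | Error in $(A,B)$ | Error in $C$ |
|---|---|---|---|
| ZTL, Corollary 3.6 | $n^2r^3+r^3(r+m)$ | $\sqrt{(n+r^5(r+m))/T}$ | same |
| Theorem 3.2 | $d+\sqrt{nd}$ | $\sqrt{d/T}+\sqrt{nd}/T$ | $\sqrt{(n+d)/T}$ |

Theorem 3.2 uses one trajectory and allows any unknown noise covariance. ZTL leave both of these extensions open. Theorem 4.1 gives lower bounds that match in $r$, $m$, $\epsilon$, $\delta$ and the noise covariance. Theorem 5.2 shows that the square-root dependence on $n$ does not rely on stability.

*Notations:* $\|\cdot\|$ is the operator norm, $\sigma_r$ the $r$-th singular value, $\dagger$ the pseudoinverse, and $[k]=\{1,\dots,k\}$. The symbols $\lesssim,\gtrsim$ hide absolute constants. The letter $\kappa$ denotes a quantity bounded by a fixed polynomial in the parameters $L,\psi,1/\phi$ of Section 2, and in $D,\beta$ when Section 5 is concerned. Its value may change between occurrences. We take $\delta\in(0,1/e)$.

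### 1.1. Other Related Works

**General SYSID Algorithms.** Finite-sample analyses of the method of Ho and Kalman (1966) include Oymak and Ozay (2019), Sarkar et al. (2021), Lee (2022) and Zheng et al. (2025). They already give parameter errors of order $\sqrt{n/T}$ with a burn-in linear in $n$, up to logarithms and factors in the order and horizon. All of them require an accurate estimate of the Hankel matrix, so they give no guarantee for $T\ll n$. The main new points here are the rate for $(A,B)$, its validity in that regime, and its optimality. Our final step is the classical shift-invariance argument (Kung, 1978).

**Unbalanced Subspace Estimation.** The closest statistical result is due to Cai and Zhang (2018). They show that the two singular subspaces of a low-rank matrix in i.i.d. noise have different minimax rates, and our isotropic rate has the form of their rate for the short side. Cai et al. (2021), Zhang, Cai and Wu (2022) and Agterberg et al. (2022) treat more general noise by correcting a Gram matrix. These are static models. Multiplying independent replicates to remove noise bias is also a known device (Chen and Qin, 2010; Stringer et al., 2019).

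**Existing Lower Bounds.** ZTL pack the set of observers. We pack the set of dynamics and average over a random observer. Mixtures of this kind are used by Cai and Zhang (2018), and our prior variances follow those used in heteroscedastic signal detection (Laurent et al., 2012).

**Prefiltering.** Hazan et al. (2018), Simchowitz et al. (2019) and Bakshi et al. (2023) handle marginal stability by subtracting combinations of past outputs. We take subsampled lags from the second paper and convex filter selection from the third. The identification bounds in those two papers need at least order $n$ samples.

## 2. Preliminaries and The Problem Setup

We observe $y_0,\dots,y_T$ and $u_0,\dots,u_{T-1}$ from (1), with $x_0=0$. The variables $u_t\sim\mathcal N(0,I_m)$, $w_t\sim\mathcal N(0,\Sigma_w)$ and $\eta_t\sim\mathcal N(0,\Sigma_\eta)$ are all independent. The two noise covariances are unknown and positive semidefinite. A chosen input covariance $\Sigma_u\succ0$ reduces to this case on replacing $u_t$ by $\Sigma_u^{-1/2}u_t$ and $B$ by $B\Sigma_u^{1/2}$.

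Let $R_L=[B,AB,\dots,A^{L-1}B]$, and let $O_L$ stack $C,CA,\dots,CA^{L-1}$ vertically. The system is assumed minimal. We fix a horizon $L$ and numbers $\psi\ge1\ge\phi>0$ such that

$$\|C\|\le\psi,\qquad \|BB^\top+\Sigma_w\|,\ \|\Sigma_\eta\|\le\psi^2,\qquad \sigma_r(O_L),\ \sigma_r(R_L)\ge\phi. \tag{2}$$

Every minimal system satisfies (2) with $L=r$ and some $\psi,\phi$.

**The identification problem.** The goal is to approximate $(S^{-1}AS,S^{-1}B,CS)$ for a change of basis $S$. We account for the *pair* $(A,B)$ and the *triple* $(A,B,C)$ separately. We also require $S$ and $S^{-1}$ to be bounded, since otherwise a large $S$ would make $\hat B=0$ accurate.

The bounds are stated in terms of

$$n_1=\operatorname{tr}\Sigma_\eta,\qquad n_2=\operatorname{tr}\Sigma_\eta^2,\qquad d=r+m+\log\frac1\delta,\qquad \Delta=\sqrt{\frac dT}+\frac{\sqrt{n_2d}}{T}.$$

For $\Sigma_\eta=I$ we have $n_1=n_2=n$.

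## 3. SYSID with Row Space Estimation

We begin with stable systems.

**Assumption 3.1.** $\sum_{k\ge0}\|A^k\|\le\psi$.

Let $G_k=CA^{k-1}B$. The Hankel matrix $H=O_LR_{L+1}$ has blocks $G_{l+j-1}$ for $l\in[L]$ and $j\in[L+1]$. Its row space equals that of $R_{L+1}$. This subspace of $\mathbb R^{(L+1)m}$ determines $(A,B)$ up to similarity and does not depend on $C$.

### 3.1. The Proposed Algorithm

Put $h=2L$ and $t_0=h$, and define two separated windows:

$$N=\lfloor T/2\rfloor-t_0,\qquad \mathcal T_1=\{t_0+1,\dots,t_0+N\},\qquad \mathcal T_2=\{2t_0+N+1,\dots,2t_0+2N\}. \tag{3}$$

> **Algorithm 1: Row Space SYSID (Row-SYSID)**
>
> **Inputs:** the trajectory, the order $r$ and the horizon $L$.
>
> 1. For $i\in[2]$ and $k\in[h]$, set $\hat G^{(i)}_k=\frac1N\sum_{t\in\mathcal T_i}y_tu_{t-k}^\top$.
> 2. Form the Hankel matrices $\hat H_i$ from the $\hat G_k^{(i)}$, and set $\hat\Gamma=\frac12(\hat H_1^\top\hat H_2+\hat H_2^\top\hat H_1)$.
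> 3. Let the columns of $\hat V$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $\hat\Gamma$.
> 4. Let $\hat R_-$ and $\hat R_+$ be the first and last $Lm$ columns of $\hat V^\top$. Set $\hat A=\hat R_+\hat R_-^\dagger$, and let $\hat B$ be the first $m$ columns of $\hat V^\top$.
> 5. Set $\hat C=[\hat G^{(1)}_1,\dots,\hat G^{(1)}_{L+1}]\hat V$.
>
> **Outputs:** $(\hat A,\hat B,\hat C)$.

### 3.2. Sample Complexity of the Algorithm

**Theorem 3.2.** *Suppose (2) and Assumption 3.1 hold, and $T\ge\kappa(d+\sqrt{n_2d})$. With probability at least $1-\delta$ there is a matrix $S$ with $\phi\le\sigma_r(S)\le\|S\|\le\psi^2$ such that the outputs of Algorithm 1 satisfy*

$$\max\{\|\hat A-S^{-1}AS\|,\ \|\hat B-S^{-1}B\|\}\le\kappa\left(\sqrt{\frac dT}+\frac{\sqrt{n_2d}}T\right),$$

$$\|\hat C-CS\|\le\kappa\sqrt{\frac{n_1+d}{T}}.$$

Once $T\ge n_2$, the pair is learned at the low-dimensional rate $\sqrt{d/T}$. The theorem also applies well below that length. For fixed $r,m$, isotropic noise and $T=n^{3/4}$, the pair has error $O(n^{-1/4})$, although no estimator of the triple is consistent.

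**Remark 3.3 (Comparison of assumptions).** The hypotheses of ZTL imply ours with constants that are dimension-independent in their sense. They assume $\|A^k\|\le\psi_A\rho_A^{k-1}$, so $\sum_k\|A^k\|\le1+\psi_A/(1-\rho_A)$. Their constants also bound the norms in (2) and give a lower bound $\phi_0\le 1$ on $\sigma_r(O_r)$ and $\sigma_r(R_r)$.

Truncating $O_r$ or $R_r$ to $L$ blocks lowers $\sigma_r^2$ by at most $\psi^2\psi_A^2\rho_A^{2L-2}/(1-\rho_A^2)$. Let $L_0$ be the least positive integer for which this is at most $\phi_0^2/2$. Then (2) holds with $L=\min\{r,L_0\}$ and $\phi=\phi_0/\sqrt2$.

Like their Ho–Kalman instantiation, Algorithm 1 takes $r$ as an input. If $\phi$ is known instead, the proof shows that $r$ is the number of eigenvalues of $\hat\Gamma$ above $\phi^4/2$. We also note that the proof in ZTL bounds the error in $(A,B)$ without the $\sqrt{n/T_1}$ term, but only after the burn-in of order $n^2r^3$.

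### 3.3. Proof Ideas of Theorem 3.2

Neither $\hat H_i$ is close to $H$ when $T\ll n_1$. Their product is nevertheless close to $H^\top H$.

**Lemma 3.4.** *Under the hypotheses of Theorem 3.2, with probability at least $1-\delta$,*

$$\|\hat\Gamma-H^\top H\|\le\kappa\Delta,\qquad \max_{k\in[h]}\|\hat G_k^{(1)}-G_k\|\le\kappa\sqrt{(n_1+d)/T}.$$

To see why, split each $\hat G_k^{(i)}$ into a signal part and an observation-noise part. The signal parts of the two windows are dependent, but each is accurate and has its columns in $\operatorname{col}(C)$. A product of signal and noise therefore involves at most $r$ noise coordinates. The two noise parts are independent given the inputs, so their product is centered and has size $(\sqrt{n_2d}+d)/T$. Using the same window twice would produce a term of size $n_1/T$.

The theorem then follows by eigenspace perturbation and shift invariance. Appendix A gives the full proof.

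## 4. Lower Bounds

Fix $m\ge r$, $n\ge2r$, and covariances with $\|\Sigma_w\|\le1$, $\Sigma_\eta\succ0$ and $\|\Sigma_\eta\|=1$. Let $\mathcal C$ be the class of systems with these covariances that satisfy (2) and Assumption 3.1 with $L=1$, $\psi=2$ and $\phi=1/2$. Estimators may know everything except $A,B,C$.

Fix $\lambda\ge1$. An estimator is *$(\epsilon,\delta)$-accurate for the pair* if, for every system in $\mathcal C$, with probability at least $1-\delta$ there is an $S$ such that

$$\|S\|,\ \|S^{-1}\|\le\lambda,\qquad \|\hat A-S^{-1}AS\|\le\epsilon,\qquad \|\hat B-S^{-1}B\|\le\epsilon.$$

It is accurate *for the triple* if the same $S$ also satisfies $\|\hat C-CS\|\le\epsilon$.

**Theorem 4.1.** *There is a constant $c_\lambda>0$, depending only on $\lambda$, such that the following hold for $\epsilon\le c_\lambda$ and $\delta\le1/20$.*

*(a) Accuracy for the pair requires $T\ge c_\lambda\left(d/\epsilon^2+\sqrt{n_2d}/\epsilon\right)$.*

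*(b) Accuracy for the triple requires $T\ge c_\lambda(n_1+d)/\epsilon^2$.*

For $\lambda\ge4$, Theorem 3.2 attains both bounds on $\mathcal C$ up to constants. These are therefore the minimax sample complexities for each such $\Sigma_\eta$. In particular, knowing the covariance improves the worst case by at most a constant factor. The condition $m\ge r$ also appears in the lower bound of ZTL.

The proof is in Appendix B. The term $\sqrt{n_2d}/\epsilon$ arises because, under a centered random observer, changing the dynamics affects only the covariance of the outputs given the inputs. A change of size $\epsilon$ then produces a divergence of order at most $\epsilon^2T^2/n_2$.

## 5. Unstable SYSID

Without stability, the averages in Algorithm 1 need not converge. We correct this with a scalar filter, whose number of coefficients does not grow with $n$. For $a=(a_0,\dots,a_D)$ and a sequence $(z_t)$, write

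$$z_t^a=\sum_{j=0}^Da_jz_{t-jh},\qquad F_k^a=\sum_{0\le j\le D:\ jh\le k}a_jA^{k-jh}.$$

Let $\mathcal A=\{a\in\mathbb R^{D+1}:a_0=1,\ \|a\|_1\le\beta\}$.

**Assumption 5.1.** Some unknown $a^*\in\mathcal A$ satisfies $\sum_{k\ge0}\|F_k^{a^*}\|\le\psi$.

For $D=0$ this is Assumption 3.1. *Every* matrix $A$ satisfies it for some $D\le r$, $\beta$ and $\psi$. Indeed, if $\sum_ja_j^*z^{D-j}$ is the minimal polynomial of $A^h$, then $F_k^{a^*}=0$ for $k\ge Dh$. The resulting constants can be very large when $r$ is large, but they do not involve $n$ or $T$.

One more constant enters, and only through its logarithm:

$$c_A=\max_{\|g\|=1}\ \inf_{q:\,q(A)\ne0}\frac{\|q(A)g\|}{\|q(A)\|},$$

where $q$ ranges over real polynomials. Some vector has the same minimal polynomial as $A$, and the polynomials in $A$ form a finite-dimensional space. Hence $0<c_A\le1$.

### 5.1. The Filtered Algorithm and Its Sample Complexity

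Use $t_0=(D+1)h$ in (3), and put $\mathcal T=\{t_0+1,\dots,T\}$. Let $M_a$ be the matrix defined by $[z_0,\dots,z_T]M_a=[z_t^a]_{t\in\mathcal T}$. It is linear in $a$, and $\|M_a\|\le\|a\|_1$.

> **Algorithm 2: Filtered Row-SYSID**
>
> **Inputs:** the trajectory and $r,L,D,\beta$.
>
> 1. Set $Y=[y_0,\dots,y_T]$ and $K=Y^\top Y-\lambda_{\min}(Y^\top Y)I_{T+1}$.
> 2. Solve the convex program $\hat a\in\arg\min_{a\in\mathcal A}\|K^{1/2}M_a\|$.
> 3. Run Algorithm 1 with $y_t^{\hat a}$ in place of $y_t$.

Subtracting the smallest eigenvalue removes the noise floor, an idea that goes back to Pisarenko (1973). Applied to the Gram matrix indexed by time, it requires no knowledge of $\Sigma_\eta$.

**Theorem 5.2.** *Suppose (2) and Assumption 5.1 hold, and replace $d$ by $r+m+\log(T/(c_A\delta))$. If $T\ge\kappa(d+\sqrt{n_2d})$, then the outputs of Algorithm 2 satisfy the conclusions of Theorem 3.2.*

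## 6. Conclusions and Future Directions

The latent dynamics and the observer have different sample complexities. The former is governed by $\|\Sigma_\eta\|_F$ and the latter by $\operatorname{tr}\Sigma_\eta$, and one algorithm is optimal for both.

We have not optimized the polynomial dependence on $L,\psi,1/\phi$, and we do not know whether the logarithm in Theorem 5.2 is necessary. Adaptive inputs, temporally correlated observation noise, and the corresponding rates for the meta-learning problem of ZTL remain to be studied.

## A. Upper Bounds for Row-SYSID: Proof of Theorem 3.2

We treat both algorithms in the notation of Section 5. Algorithm 1 is the case $D=0$, $\beta=1$, $\hat a=a^*=(1)$. For $D\ge1$, $d$ has the value in Theorem 5.2, and one extra estimate is needed (Lemma C.1).

Since $F_k^{a^*}=A^k$ for $k<h$, we have $\sum_{k<h}\|A^k\|\le\psi$. Also $\|B\|\le\psi$ by (2). Therefore

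$$\|A\|\le\psi,\qquad \|R_{L+1}\|\le\psi^2,\qquad \|G_k\|\le\psi^3\quad(k\in[h]).$$

By enlarging the constant in the hypothesis on $T$, we may assume that $T\ge8t_0$, so $N\ge T/4$. We may also assume that $\Delta$ is below any prescribed inverse polynomial in the parameters. Finally, $n_2\le\psi^2n_1$ and $d\le T$ give

$$\Delta\le2\psi\sqrt{(n_1+d)/T}. \tag{4}$$

*Proof of Theorem 3.2.* Work on the event of Lemma 3.4.

**Step 1. The row space is accurate.** Put $\gamma=\|\hat\Gamma-H^\top H\|\le\kappa\Delta<\phi^4/2$. The range of $H^\top H$ is the $r$-dimensional row space $\mathcal V$ of $R_{L+1}$, and its nonzero eigenvalues are at least $\phi^4$. By Weyl's inequality, exactly $r$ eigenvalues of $\hat\Gamma$ exceed $\phi^4/2$. Collect them in a diagonal matrix $\hat\Lambda$.

For an orthonormal basis $V_\perp$ of $\mathcal V^\perp$,

$$V_\perp^\top\hat V\hat\Lambda=V_\perp^\top(\hat\Gamma-H^\top H)\hat V,\qquad\text{so}\qquad\|V_\perp^\top\hat V\|\le2\gamma/\phi^4.$$

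By the polar decomposition, $\mathcal V$ has an orthonormal basis $V$ for which $V^\top\hat V$ is symmetric positive semidefinite. Then

$$\|\hat V-V\|^2=2\big(1-\sigma_r(V^\top\hat V)\big)\le2\|V_\perp^\top\hat V\|^2,$$

and hence $\|\hat V-V\|\le\kappa\Delta$.

**Step 2. The parameters are accurate.** Set $S=R_{L+1}V$. Then $R_{L+1}=SV^\top$, so the singular values of $S$ lie in $[\phi,\psi^2]$ and $V^\top=S^{-1}R_{L+1}$. The first block of $V^\top$ is $S^{-1}B$, which gives the bound for $\hat B$.

Let $\bar A=S^{-1}AS$, so that $\|\bar A\|\le\psi^3/\phi$. The first and last $Lm$ columns of $V^\top$ are $\bar R_-=S^{-1}R_L$ and $\bar R_+=\bar A\bar R_-$. Since $\sigma_r(\bar R_-)\ge\phi/\psi^2$ and $\Delta$ is small, we have $\sigma_r(\hat R_-)\ge\phi/(2\psi^2)$. Thus $\hat R_-\hat R_-^\dagger=I$, and

$$\hat A-\bar A=\big[(\hat R_+-\bar R_+)-\bar A(\hat R_--\bar R_-)\big]\hat R_-^\dagger$$

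has norm at most $\kappa\Delta$.

Finally, $CS=[G_1,\dots,G_{L+1}]V$, so

$$\|\hat C-CS\|\le\sqrt{L+1}\,\max_k\|\hat G_k^{(1)}-G_k\|+\psi^3\|\hat V-V\|.$$

Lemma 3.4 and (4) complete the proof. ∎

### A.1. Upper Bounds for the Cross Gram Matrix

*Proof of Lemma 3.4.* Set $s=2d+\log(10t_0^2)$, so that $s\le\kappa d\le T$. We apply the Gaussian product bound of Lemma A.1 below at most $4+2h+4t_0+t_0^2\le5t_0^2$ times, counting three uses in Appendix C. Each use has failure probability at most $e^{-s}$, so the total is at most $\delta/2$.

Let $\Pi$ be the orthogonal projector onto $\operatorname{col}(C)$. Decompose $\hat G_k^{(i)}=\tilde G_k^{(i)}+Z_k^{(i)}$, where

$$\tilde G_k^{(i)}=\frac1N\sum_{t\in\mathcal T_i}Cx_t^{\hat a}u_{t-k}^\top,\qquad Z_k^{(i)}=\sum_{j=0}^D\hat a_jW_{k,j}^{(i)},\qquad W_{k,j}^{(i)}=\frac1N\sum_{t\in\mathcal T_i}\eta_{t-jh}u_{t-k}^\top.$$

**Step 1. Signal terms.** With $\tilde w_t=Bu_t+w_t$, every filter $a$ satisfies

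$$x_t^a=\sum_{k=0}^{t-1}F_k^a\,\tilde w_{t-1-k}\qquad(t\in\mathcal T). \tag{5}$$

Convolution with $(F_k^{a^*})$ has $\ell_2$ operator norm at most $\psi$. So for each unit $v$, the vector $(v^\top x_t^{a^*})_{t\in\mathcal T}$ has covariance at most $\psi^4I$. Also $\mathbb E[x_t^{a^*}u_{t-k}^\top]=A^{k-1}B$ for $k\in[h]$.

Apply Lemma A.1 to the matrices with rows $(x_t^{a^*})^\top$ and $u_{t-k}^\top$, $t\in\mathcal T_i$, taking $P=\psi^4I_N$ and $P'=I_N$. This gives

$$\Big\|\frac1N\sum_{t\in\mathcal T_i}Cx_t^{a^*}u_{t-k}^\top-G_k\Big\|\lesssim\psi^3\sqrt{s/T}.$$

If $D=0$, then $\hat a=a^*$. If $D\ge1$, Lemma C.1 bounds the contribution of $\hat a-a^*$. In both cases,

$$\|\tilde G_k^{(i)}-G_k\|\le\kappa\Delta,\qquad\text{and so}\qquad\|\tilde G_k^{(i)}\|\le\kappa. \tag{6}$$

**Step 2. Noise terms.** Let $U$ have rows $u_0^\top,\dots,u_{T-1}^\top$. Lemma A.1 gives $\|U\|^2\lesssim T$. Condition on such inputs. Each $W=W_{k,j}^{(i)}$ is then a centered Gaussian matrix, and for unit $v$,

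$$\operatorname{Cov}(Wv)=\frac1{N^2}\sum_{t\in\mathcal T_i}(u_{t-k}^\top v)^2\,\Sigma_\eta\preceq\frac{c}{T}\Sigma_\eta$$

with $c$ absolute. The first window uses only $\eta_t$ with $t\le t_0+N$, and the second only $\eta_t$ with $t>t_0+N$. Products across the two windows therefore have conditional mean zero. Since $\operatorname{tr}(\Pi\Sigma_\eta\Pi)\le\psi^2r$, Lemma A.1 yields

$$\|W\|^2\lesssim\frac{n_1+\psi^2s}T,\qquad \|\Pi W\|^2\lesssim\frac{\psi^2s}T,\qquad \|W_{k,j}^{(1)\top}W_{k',j'}^{(2)}\|\lesssim\frac{\sqrt{n_2s}+\psi^2s}{T}.$$

These bounds hold for all indices simultaneously. As $\|\hat a\|_1\le\beta$, the triangle inequality gives, however $\hat a$ depends on the data,

$$\|Z_k^{(i)}\|\le\kappa\sqrt{\frac{n_1+d}T},\qquad\|\Pi Z_k^{(i)}\|\le\kappa\Delta,\qquad\|Z_k^{(1)\top}Z_{k'}^{(2)}\|\le\kappa\Delta. \tag{7}$$

**Step 3. Combining the terms.** Because $\tilde G_k^{(i)}=\Pi\tilde G_k^{(i)}$,

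$$\hat G_k^{(1)\top}\hat G_{k'}^{(2)}=\tilde G_k^{(1)\top}\tilde G_{k'}^{(2)}+\tilde G_k^{(1)\top}\Pi Z_{k'}^{(2)}+(\Pi Z_k^{(1)})^\top\tilde G_{k'}^{(2)}+Z_k^{(1)\top}Z_{k'}^{(2)}.$$

By (6) and (7), this is within $\kappa\Delta$ of $G_k^\top G_{k'}$. The matrix $\hat H_1^\top\hat H_2-H^\top H$ has $(L+1)\times(L+1)$ blocks, each a sum of $L$ such differences. Its norm is thus at most $\kappa\Delta$, and symmetrization does not increase the norm. The second claim follows from (4), (6) and (7). ∎

### A.2. Supporting Details

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a standard Gaussian vector $\xi$, a fixed square matrix $F$ and $t>0$, it states that with probability at least $1-2e^{-t}$,

$$|\xi^\top F\xi-\operatorname{tr}F|\lesssim\|F\|_F\sqrt t+\|F\|t. \tag{8}$$

**Lemma A.1.** *Let $X\in\mathbb R^{p\times q}$ and $X'\in\mathbb R^{p\times q'}$ be centered and jointly Gaussian. Suppose $\operatorname{Cov}(Xv)\preceq P$ and $\operatorname{Cov}(X'v')\preceq P'$ for all unit $v,v'$. If $s\ge q+q'$, then with probability at least $1-e^{-s}$,*

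$$\|X^\top X'-\mathbb EX^\top X'\|\lesssim\sqrt{s\operatorname{tr}(PP')}+s\sqrt{\|P\|\|P'\|}.$$

*If $s\ge q$, then $\|X\|^2\lesssim\operatorname{tr}P+s\|P\|$ with probability at least $1-e^{-s}$.*

*Proof.* For fixed $v,v'$, write $Xv=M\xi$ and $X'v'=M'\xi$ with a common standard Gaussian vector $\xi$. The matrix $F=M^\top M'$ satisfies $\|F\|_F^2\le\operatorname{tr}(PP')$ and $\|F\|^2\le\|P\|\|P'\|$.

Apply (8) with $t=4s$ to all pairs from $1/4$-nets of the two unit spheres. There are at most $9^{q+q'}$ pairs, and $2\cdot9^{s}e^{-4s}\le e^{-s}$. The operator norm is at most twice the maximum over these pairs, which proves the first claim.

For the second claim, use the first with $X'=X$ and $2s$ in place of $s$. Then note that $\|\mathbb EX^\top X\|\le\operatorname{tr}P$ and $\operatorname{tr}P^2\le\|P\|\operatorname{tr}P$. ∎

## B. Lower Bounds: Proof of Theorem 4.1

**Step 1. A family of systems.** Rotate the outputs so that $\Sigma_\eta=\operatorname{diag}(\nu_1,\dots,\nu_n)$ with $1=\nu_1\ge\dots\ge\nu_n>0$. Let $p=n-r+1\ge n/2$. Then

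$$p_1:=\sum_{i\le p}\nu_i\ge n_1/2,\qquad p_2:=\sum_{i\le p}\nu_i^2\ge n_2/2.$$

For $\theta=(\theta',\theta'')\in\mathbb R^r\times\mathbb R^{m-r}$ and $\omega\in\mathbb R^p$, set

$$A=e_1\theta'^\top,\qquad B=[I_r,\ B_2],\qquad B_2=e_1\theta''^\top,\qquad C=\begin{bmatrix}\omega&0\\0&I_{r-1}\end{bmatrix}.$$

This system belongs to $\mathcal C$ whenever $\|\theta\|\le1/2$ and $1/2\le\|\omega\|\le2$.

We reveal the process noise to the estimator, which can only help it. State coordinates $2,\dots,r$ and the last $r-1$ outputs do not depend on $(\theta,\omega)$. Let $z_\theta\in\mathbb R^{T+1}$ be the path of the first state coordinate, a function of $(\theta,u,w)$. For $i\le p$, the path of output $i$ is $\omega_iz_\theta$ plus independent $\mathcal N(0,\nu_iI)$ noise.

Let $\chi_t\in\mathbb R^m$ consist of the state $x_t$ under $\theta=0$, followed by the last $m-r$ entries of $u_t$. The $\chi_t$ are independent, with covariance at most $2I$. The difference $f=z_\theta-z_0$ satisfies $f_0=0$ and $f_{t+1}=\theta_1f_t+\theta^\top\chi_t$. Hence

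$$\mathbb E\|z_0\|^2\le2T,\qquad\mathbb E\|z_\theta-z_0\|^2\le3\|\theta\|^2T. \tag{9}$$

Every centered Gaussian vector satisfies $\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2$. Together with Cauchy–Schwarz, this gives

$$\mathbb E\|z_\theta z_\theta^\top-z_0z_0^\top\|_F^2\le\mathbb E\big[\|z_\theta-z_0\|^2\|z_\theta+z_0\|^2\big]\lesssim\|\theta\|^2T^2. \tag{10}$$

**Step 2. Removing the change of basis.** Put $\epsilon'=10\lambda^3\epsilon$, and choose $c_\lambda$ small enough that $\epsilon'\le1/140$. Split $\hat B=[\hat B_1,\hat B_2]$ after $r$ columns. On the event of accuracy, write

$$\hat A=S^{-1}AS+E_A,\qquad\hat B_1=S^{-1}+E_1,\qquad\hat B_2=S^{-1}B_2+E_2,$$

where each error has norm at most $\epsilon$. Then $\|\hat B_1\|,\|\hat B_1^{-1}\|\le2\lambda$, and

$$\hat A\hat B_1-\hat B_1A=S^{-1}ASE_1+E_A\hat B_1-E_1A,\qquad\hat B_2-\hat B_1B_2=E_2-E_1B_2.$$

These have norms at most $3\lambda^2\epsilon$ and $2\epsilon$. Since $[A,B_2]=e_1\theta^\top$, the estimate $\hat\theta^\top=e_1^\top\hat B_1^{\dagger}[\hat A\hat B_1,\hat B_2]$ satisfies $\|\hat\theta-\theta\|\le\epsilon'$.

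For the triple, $\hat C\hat B_1-C=CSE_1+(\hat C-CS)\hat B_1$ has norm at most $4\lambda\epsilon$. So the first $p$ entries of $\hat C\hat B_1e_1$ form an estimate $\hat\omega$ with $\|\hat\omega-\omega\|\le\epsilon'$.

**Step 3. Reduction to a divergence.** Let $\Theta$ be a maximal $3\epsilon'$-separated subset of the ball of radius $6\epsilon'$ in $\mathbb R^m$, chosen to contain $0$. A volume comparison gives $|\Theta|\ge2^m$, so $M:=|\Theta|-1\ge2^{m-1}$.

Take any prior on $\omega$ under which $1/2\le\|\omega\|\le2$ with probability at least $1-\delta$. Let $\mathbb P_\theta$ be the resulting law of $(u,w,y)$. The events $\Omega_\theta=\{\|\hat\theta-\theta\|\le\epsilon'\}$, $\theta\in\Theta$, are disjoint, and $\mathbb P_\theta(\Omega_\theta)\ge1-2\delta$. Some nonzero $\theta\in\Theta$ therefore has $\mathbb P_0(\Omega_\theta)\le2\delta/M$. For this $\theta$, data processing gives

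$$\operatorname{KL}(\mathbb P_\theta\|\mathbb P_0)\ge(1-2\delta)\log\frac M{2\delta}-\log2\ge\frac12\log\frac M{2\delta}\gtrsim d, \tag{11}$$

where we used $\delta\le1/20$ and $r\le m$.

**Step 4. Proof of (a).** First fix $\omega=e_1$. By (9), the divergence equals $\frac12\mathbb E\|z_\theta-z_0\|^2\lesssim\epsilon'^2T$. So (11) gives $T\gtrsim d/\epsilon'^2$. This already proves (a) when $n_2\le c_0d$, where $c_0$ is a large absolute constant.

Now suppose $n_2>c_0d$, and draw independent $\omega_i\sim\mathcal N(0,\nu_i^2/p_2)$. The covariance of $\omega$ has trace $1$, operator norm $1/p_2$, and squared Frobenius norm at most $1/p_2$. By (8), $|\|\omega\|^2-1|\le3/4$ with probability at least $1-\delta$ if $c_0$ is large enough. Step 3 therefore applies to this prior.

Given $(u,w)$, the first $p$ output paths are independent. After division by $\sqrt{\nu_i}$, path $i$ has law

$$\mathcal N\big(0,\ I+(\nu_i/p_2)z_\theta z_\theta^\top\big).$$

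For $P,P'\succeq I$ we have $\operatorname{KL}(\mathcal N(0,P)\|\mathcal N(0,P'))\le\frac14\|P-P'\|_F^2$. Indeed, the left side is the Bregman divergence of $-\frac12\log\det$. The second derivative of this function at $X\succeq I$ in a symmetric direction $E$ is $\frac12\operatorname{tr}(X^{-1}EX^{-1}E)\le\frac12\|E\|_F^2$.

Summing over $i$ and using (10),

$$\operatorname{KL}(\mathbb P_\theta\|\mathbb P_0)\le\frac14\sum_{i\le p}\frac{\nu_i^2}{p_2^2}\,\mathbb E\|z_\theta z_\theta^\top-z_0z_0^\top\|_F^2\lesssim\frac{\epsilon'^2T^2}{n_2}.$$

Comparison with (11) gives $T\gtrsim\sqrt{n_2d}/\epsilon'$, which completes (a).

**Step 5. Proof of (b).** In view of (a), it suffices to show that $T>p_1/\alpha^2$, where $\alpha=14\epsilon'\le1/10$. Suppose not. Fix $\theta=0$, let $\Sigma'=\operatorname{diag}(\nu_1,\dots,\nu_p)$, and draw $\omega\sim\mathcal N(e_1,\alpha^2\Sigma'/p_1)$. By Markov's inequality, the system lies outside $\mathcal C$ with probability at most $4\alpha^2$. Accuracy thus implies

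$$\mathbb P(\|\hat\omega-\omega\|>\epsilon')\le\delta+4\alpha^2\le0.09. \tag{12}$$

The posterior of $\omega$ given $(u,w,y)$ is Gaussian with covariance $\Sigma'/(p_1/\alpha^2+\|z_0\|^2)$. Let $\tau$ be its trace. By (9), $\|z_0\|^2\le40T$ with probability at least $0.95$. On that event $\tau\ge\alpha^2/41$, so $\sqrt\tau/2>\epsilon'$.

Among balls of a given radius, a Gaussian law gives the most mass to the ball centered at its mean (Anderson, 1955). By the Paley–Zygmund inequality and the fourth-moment bound in Step 1, the posterior puts mass at least $(3/4)^2/3=3/16$ at distance $\sqrt\tau/2$ or more from its mean. Therefore

$$\mathbb P(\|\hat\omega-\omega\|>\epsilon')\ge0.95\cdot\tfrac3{16}>0.17,$$

which contradicts (12). ∎

## C. Upper Bounds for Filtered Row-SYSID: Proof of Theorem 5.2

By Appendix A, only the following lemma remains to be proved.

**Lemma C.1.** *Let $D\ge1$ and $\hat b=\hat a-a^*$. Outside the exceptional events of Lemma A.1 counted in Appendix A.1, and one further event of probability at most $\delta/2$,*

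$$\Big\|\frac1N\sum_{t\in\mathcal T_i}Cx_t^{\hat b}u_{t-k}^\top\Big\|\le\kappa\Delta\qquad\text{for all }i\in[2],\ k\in[h].$$

*Proof.* Write $Y=Q+E$, with $Q=[Cx_0,\dots,Cx_T]$ and $E=[\eta_0,\dots,\eta_T]$.

**Step 1. The learned filter leaves a small signal.** Apply Lemma A.1, with parameter $2(T+1)$, to $E$, to $\Pi E$, and to the matrix with rows $(x_t^{a^*})^\top$, $t\in\mathcal T$. We obtain

$$\mu:=\|E^\top E-n_1I\|+2\|\Pi E\|^2\lesssim\sqrt{n_2T}+\psi^2T,\qquad\|QM_{a^*}\|^2\lesssim\psi^6T.$$

For every $v$ we have $2|\langle Qv,Ev\rangle|\le\frac12\|Qv\|^2+2\|\Pi Ev\|^2$. Hence

$$\tfrac12Q^\top Q-\mu I\preceq Y^\top Y-n_1I\preceq\tfrac32Q^\top Q+\mu I.$$

Since $\operatorname{rank}Q\le r\le T$, the matrix $Q$ has a nonzero kernel. It follows that $|\lambda_{\min}(Y^\top Y)-n_1|\le\mu$, and so

$$\tfrac12Q^\top Q-2\mu I\preceq K\preceq\tfrac32Q^\top Q+2\mu I.$$

Optimality of $\hat a$ now gives $\|QM_{\hat a}\|^2\le3\|QM_{a^*}\|^2+8\mu\beta^2$. Therefore

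$$\|QM_{\hat b}\|\le\varrho:=\kappa\big(T+\sqrt{n_2T}\big)^{1/2}, \tag{13}$$

where $\varrho\ge1$ is deterministic.

**Step 2. The filter lies in a deterministic ellipsoid.** A Euclidean net of filters would be too large, because $\|Q\|$ can be exponential in $T$. We construct a norm adapted to the dynamics.

Let $\mathcal B=\{b\in\mathbb R^{D+1}:b_0=0\}$, and let $g$ attain $c_A$. On $\mathcal B$ define

$$Jb=[CF^b_{t-L}g]_{t\in\mathcal T},\qquad|b|_*^2=\|Jb\|_F^2+\|b\|_2^2.$$

For $k\ge Dh$ we have $F^b_{k+1}=AF^b_k$. So for $t_0\le k\le T-h$, the vector $O_LF_k^bg$ stacks the columns of $Jb$ indexed by $k+L,\dots,k+2L-1$. Its norm is at least $\phi c_A\|F_k^b\|$, because $F_k^b$ is a polynomial in $A$. Summing over $k$,

$$\sum_{k=t_0}^{T-h}\|F_k^b\|^2\le L(\phi c_A)^{-2}\|Jb\|_F^2.$$

The remaining terms satisfy $\|F_k^b\|\le\sqrt D\,\psi^{t_0}\|b\|_2$ for $k<t_0$, and $\|F_k^b\|\le\psi^h\|F^b_{T-h}\|$ for $T-h<k<T$. Thus $\sum_{k<T}\|F_k^b\|^2\le\Lambda_1|b|_*^2$, where

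$$\Lambda_1=t_0D\psi^{2t_0}+(1+h\psi^{2h})L(\phi c_A)^{-2}.$$

By (5) and $r\le T$,

$$\mathbb E\|QM_b\|_F^2\le T^2\psi^4\Lambda_1|b|_*^2. \tag{14}$$

We next prove a reverse inequality with high probability. Since $\operatorname{Cov}(x_L)\succeq R_LR_L^\top\succeq\phi^2gg^\top$, we may write $x_L=\zeta g+x_L'$ on an enlarged probability space. Here $\zeta\sim\mathcal N(0,\phi^2)$ is independent of $(x_L',(\tilde w_t)_{t\ge L})$.

Consider the following linear maps on the $D$-dimensional Hilbert space $(\mathcal B,|\cdot|_*)$:

$$\mathcal Lb=(QM_b,\ \zeta b),\qquad\mathcal Jb=(Jb,\ b).$$

The map $\mathcal J$ is an isometry. Only states $x_t$ with $t\ge L$ occur in $QM_b$, so $\mathcal L=\zeta\mathcal J+\mathcal E$ with $\mathcal E$ independent of $\zeta$.

Set $\Lambda=8DT\psi^2\sqrt{\Lambda_1}/(\phi\delta)$, and note that $\log\Lambda\le\kappa d$. Summing (14) over an orthonormal basis gives $\mathbb E[\|\mathcal L\|^2+\zeta^2]\le3DT^2\psi^4\Lambda_1$. By Markov's inequality, $\|\mathcal L\|\le\Lambda$ and $|\zeta|\le\Lambda$, except with probability $\delta/8$.

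Given $\mathcal E$, the determinant of $\mathcal J^*\mathcal L=\zeta I+\mathcal J^*\mathcal E$ is a monic polynomial of degree $D$ in $\zeta$. The probability that $\zeta$ lies within $1/\Lambda$ of one of its complex roots is at most $D/(\phi\Lambda)\le\delta/8$.

Outside these two events, $|\det(\mathcal J^*\mathcal L)|\ge\Lambda^{-D}$, and all singular values of $\mathcal J^*\mathcal L$ are at most $\Lambda$. The smallest is then at least $\Lambda^{1-2D}$. Consequently, for all $b\in\mathcal B$,

$$\|QM_b\|_F\le\Lambda|b|_*,\qquad|b|_*\le\Lambda^{2D}\big(\|QM_b\|_F+\|b\|_2\big). \tag{15}$$

By (13), $\|QM_{\hat b}\|_F\le\sqrt r\,\varrho$. Also $\|\hat b\|_2\le2\beta$. Hence $|\hat b|_*\le3\beta\Lambda^{2D}\sqrt T\varrho$.

**Step 3. A martingale bound over a net.** Let $\mathcal B_0$ be a deterministic net of the $|\cdot|_*$-ball of this radius, at resolution $\varrho/(\Lambda\sqrt T)$. It can be chosen with

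$$\log|\mathcal B_0|\le D\log\big(1+6\beta T\Lambda^{2D+1}\big)\le\kappa d.$$

Fix $i$, $k$, $b\in\mathcal B_0$, and unit vectors $v\in\operatorname{col}(C)$ and $v'\in\mathbb R^m$. Put $\xi_t=v^\top Cx_t^b$ and $\gamma_t=u_{t-k}^\top v'$, and let $\mathcal F_t=\sigma(u_l,w_l:l\le t-k)$.

Because $b_0=0$ and $k\le h$, the variable $\xi_t$ is $\mathcal F_{t-1}$-measurable. The variable $\gamma_t$ is standard Gaussian, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. So $\exp\big(\alpha\sum\xi_t\gamma_t-\frac{\alpha^2}2\sum\xi_t^2\big)$ has mean one for every real $\alpha$, where the sums run over $\mathcal T_i$. Markov's inequality gives, for $s'>0$,

$$\mathbb P\Big(\Big|\sum\xi_t\gamma_t\Big|>2\varrho\sqrt{2s'}\ \text{ and }\ \sum\xi_t^2\le4\varrho^2\Big)\le2e^{-s'}.$$

Take a union bound over $i$, $k$, $b$ and $1/4$-nets for $v,v'$. Some $s'\le\kappa d$ makes the total failure probability at most $\delta/4$. Outside that event, every $b\in\mathcal B_0$ with $\|QM_b\|\le2\varrho$ satisfies

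$$\Big\|\sum_{t\in\mathcal T_i}Cx_t^bu_{t-k}^\top\Big\|\le4\varrho\sqrt{2s'}.$$

Let $b$ be the net point nearest to $\hat b$. By (15), $\|QM_{\hat b-b}\|\le\varrho/\sqrt T$, so $\|QM_b\|\le2\varrho$ by (13). Since $\|U\|\lesssim\sqrt T$,

$$\Big\|\frac1N\sum_{t\in\mathcal T_i}Cx_t^{\hat b}u_{t-k}^\top\Big\|\le\frac{4\varrho\sqrt{2s'}+\varrho\|U\|/\sqrt T}{N}\le\kappa\sqrt d\left(\frac1T+\frac{\sqrt{n_2}}{T^{3/2}}\right)^{1/2}.$$

The expression in parentheses is at most $(T^{-1/2}+\sqrt{n_2}/T)^2$, so the right side is at most $\kappa\Delta$. The additional failure probability is $\delta/8+\delta/8+\delta/4=\delta/2$. This proves Lemma C.1, and with it Theorem 5.2. ∎
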